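\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{problem}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ih}{\hat{\mathcal{I}}}
\newcommand{\cost}{\mathcal{J}}
\newcommand{\norml}{\mathcal{N}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\ee}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\title{A Short Proof of the Explicit Solution\\
for Two-Player LQG Systems on a Finite Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-player LQG problem, a block-triangular plant is driven by two
controllers, the second of which sees everything that the first sees. Lessard
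and Nayyar expressed the optimal finite-horizon controller through a forward
and a backward recursion, each of which needs the output of the other. We give
a short proof of their theorem under the same assumptions: Gaussian noise, a
nonnegative quadratic cost, and positive definite control weights and
measurement noise covariances. The proof rests on one telescoping identity for
the first variation of the cost, and its only prerequisites are Gaussian
conditioning and least squares. The identity shows that any solution of the
recursions gives a controller that is optimal among all strategies, linear or
not. It also shows that the best linear strategy produces a solution. As a
by-product, the recursions have exactly one solution, and the linear system
used to compute it is nonsingular.
\end{abstract}

\section{Introduction}\label{sec:intro}

When controllers with different information act on one plant, estimation and
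control can in general no longer be designed separately. A controller that
cannot see another's actions must estimate them, so its filter depends on the
other's feedback gain. The best feedback gain depends in turn on that filter.
Any solution built on such a circular description raises two questions.
\begin{enumerate}
\item Do mutually consistent gains exist?
\item If they do, why can no other strategy perform better?
\end{enumerate}
This paper answers both with a single calculation, for the finite-horizon
two-player linear-quadratic-Gaussian (LQG) problem. In that problem the
dynamics and the information both flow from a first subsystem to a second, and
all measurements are noisy. Section~\ref{sec:problem} gives the model and the
assumptions.

The optimal controller is due to Lessard and Nayyar~\cite[Thm.~10]{ln}. Their
proof starts from the theorem of Ho and Chu~\cite{hochu} that partially nested
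LQG problems have linear optimal strategies. It then applies centralized LQG
theory to four auxiliary systems with enlarged states. Two of these identify
the sufficient statistics, by way of a coordinator. The other two give the
players' best responses, each through an induction on a Riccati recursion of
doubled dimension. The last step invokes the equivalence of person-by-person
and global optimality. This establishes that consistent gains are optimal;
their existence is not argued explicitly.

Related problems have been treated by several methods. For linear controllers
in continuous time on an infinite horizon, Lessard and Lall~\cite{ll} use
spectral factorization. Starting from the existence of an optimal controller,
they also prove their coupled equations solvable. Tanaka and
Parrilo~\cite{tp} extend the solution to a chain of players by nested
projections in $\mathcal H_2$, assuming that a certain linear system is
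nonsingular. In discrete time, \cite{nl} gives structural results on graphs,
and \cite{yz} gives a dynamic program for a class of partially nested problems,
on a state enlarged by the players' private information.

Two papers are closest to ours in technique. Afshari and Mahajan~\cite{am} give
an elementary proof, by orthogonal splitting and completion of squares, for a
model in which the upstream player observes its own state exactly. The
estimation and control gains are then uncoupled. Liang, Qi, Zhang and
Xie~\cite{lqzx} apply the maximum principle to a related model with nested
noisy measurements, and find a costate that is linear in the two players'
estimates. They arrive at coupled recursions, for which they propose an
iteration that is suboptimal on a finite horizon.

Our proof breaks the circle as follows. \emph{Every} linear strategy gives
Player~1 a filter gain, whether or not the strategy has any special structure.
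We feed this gain to the backward recursion to obtain a candidate feedback law.
A telescoping sum then expresses the first variation of the cost in terms of
the difference between the strategy and the candidate, and the variation
vanishes exactly when this difference does. No coordinator, enlarged state or
person-by-person argument is needed. Linearity of the optimum and sufficiency
of the two conditional means come out as conclusions.

Section~\ref{sec:structure} contains three classical facts, with proofs: the
static reduction of~\cite{hochu}, completion of squares, and the innovations
form of a filter~\cite{astrom}. Testing team optimality by a first variation is
also classical, and goes back to Radner~\cite{radner}. Our contribution is
Lemma~\ref{lem:backward} in Section~\ref{sec:explicit}, and its use to prove the
theorem of~\cite{ln} together with existence and uniqueness of the gains.
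Section~\ref{sec:efficient}, which that proof does not need, recovers the
linear equations of~\cite{ln} for the gains and shows that they are
nonsingular.

\section{Notation}\label{sec:notation}

We keep most symbols of~\cite{ln}. All matrices, and their dimensions, may
depend on time. An equation written without time indices holds for
$0\le t\le T-1$, a subscript $+$ stands for $t+1$, and $\sum_t$ runs over the
same range. Thus $x_+=Ax$ abbreviates $x_{t+1}=A_tx_t$. We write $y_{0:t-1}$
for $(y_0,\dots,y_{t-1})$. Vectors have two blocks, as in $x=(x^1,x^2)$, and
matrix blocks are written $A_{21}$ or $\Sigma^{21}$. The block columns of an
identity matrix of any size are $E_1$ and $E_2$, so that $x^1=E_1^\tp x$.

Random vectors that agree almost surely are identified, and Gaussian laws
$\norml(\mu,\Sigma)$ may be degenerate. We use the following facts about
zero-mean jointly Gaussian vectors $a,b,c$. The mean $\ee(a\mid b)$ is linear in
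$b$, and $a-\ee(a\mid b)$ is independent of $b$. If $c$ is independent of $b$
and $\cov c>0$, then
\begin{equation}\label{eq:gauss}
\ee(a\mid b,c)=\ee(a\mid b)+\ee(ac^\tp)(\cov c)^{-1}c .
\end{equation}

\section{Problem statement}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
x_+=Ax+Bu+w,\qquad y=Cx+v,
\end{equation}
where
\[
A=\bmat{A_{11}&0\\A_{21}&A_{22}},\qquad
B=\bmat{B_{11}&0\\B_{21}&B_{22}},\qquad
C=\bmat{C_{11}&0\\C_{21}&C_{22}} .
\]
The initial state and the $T$ pairs $(w_t,v_t)$ are independent, with
\[
x_0\sim\norml(0,\Sigma_{\mathrm{init}}),\qquad
\bmat{w\\v}\sim\norml\left(0,\bmat{W&U^\tp\\U&V}\right).
\]
At time $t$, Player~1 knows $\hat i_t=(y^1_{0:t-1},u^1_{0:t-1})$ and Player~2
knows $i_t=(y_{0:t-1},u_{0:t-1})$. A \emph{strategy} consists of measurable
rules $u^1_t=f^1_t(\hat i_t)$ and $u^2_t=f^2_t(i_t)$. Its cost is
\begin{equation}\label{eq:cost}
\cost=\ee\left(\sum_t\bmat{x\\u}^\tp\bmat{Q&S\\S^\tp&R}\bmat{x\\u}
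+x_T^\tp P_{\mathrm{final}}\,x_T\right).
\end{equation}

\medskip\noindent
\fbox{\begin{minipage}{0.97\linewidth}
\begin{problem}[Two-player LQG]\label{prob}
Minimize \eqref{eq:cost} over all strategies for the plant~\eqref{eq:plant}.
\end{problem}
\end{minipage}}

\paragraph{Main assumptions.}
Throughout, we impose the hypotheses of~\cite[Thm.~10]{ln}:
\begin{equation}\label{eq:ass}
\bmat{W&U^\tp\\U&V}\ge0,\quad \Sigma_{\mathrm{init}}\ge0,\quad V>0,\qquad
\bmat{Q&S\\S^\tp&R}\ge0,\quad P_{\mathrm{final}}\ge0,\quad R>0 .
\end{equation}

\section{Structural results}\label{sec:structure}

This section turns Problem~\ref{prob} into a least-squares problem on a vector
space of inputs, and records how the players' estimates evolve under a linear
input.

\subsection{Admissible inputs}

Let $y^\circ$ be the measurement process obtained when $u=0$, and put
\[
\Ih_t=\sigma(y^{\circ1}_{0:t-1})\ \subset\ \I_t=\sigma(y^\circ_{0:t-1}).
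\]
Call a square-integrable input $h$ \emph{admissible} if $h^1_t$ is
$\Ih_t$-measurable and $h^2_t$ is $\I_t$-measurable for every $t$. Call it
\emph{linear} if $h_t^1$ and $h_t^2$ are linear functions of
$y^{\circ1}_{0:t-1}$ and $y^\circ_{0:t-1}$, respectively. The linear inputs form
a finite-dimensional subspace of the admissible ones.

The \emph{response} to $h$ is the process $\xi$ given by $\xi_0=0$ and
$\xi_+=A\xi+Bh$. Triangularity gives $\xi^1_+=A_{11}\xi^1+B_{11}h^1$. Hence, for
admissible $h$,
\begin{equation}\label{eq:meas}
h_t,\ \xi_t,\ \xi_{t+1}\ \text{ are $\I_t$-measurable},\qquad
h^1_t,\ \xi^1_t\ \text{ are $\Ih_t$-measurable}.
\end{equation}

\begin{lem}\label{lem:static}
Under any strategy, $\sigma(\hat i_t)=\Ih_t$ and $\sigma(i_t)=\I_t$. The inputs
produced by strategies of finite cost are exactly the admissible inputs.
\end{lem}

\begin{proof}
If $\xi$ is the response to $u$, then $y=y^\circ+C\xi$ and
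$y^1=y^{\circ1}+C_{11}\xi^1$. So $i_t$ and $(y^\circ_{0:t-1},u_{0:t-1})$
determine each other through a fixed linear map, as do $\hat i_t$ and
$(y^{\circ1}_{0:t-1},u^1_{0:t-1})$. Under a strategy, $u_t$ is a function of
$i_t$ and $u^1_t$ is a function of $\hat i_t$. By induction the actions add
nothing to either $\sigma$-field, which is the first claim.

The stage cost is at least $(u+R^{-1}S^\tp x)^\tp R\,(u+R^{-1}S^\tp x)$. If the
total cost is finite, square integrability therefore passes from $x_t$ to $u_t$
and on to $x_{t+1}$, so $u$ is admissible. Conversely, an admissible input has
finite cost, and the players can implement it because they can recover
$y^{\circ1}_{0:t-1}$ and $y^\circ_{0:t-1}$, respectively.
\end{proof}

\subsection{The cost as a squared norm}

The centralized control recursion is
\begin{equation}\label{eq:P}
\begin{gathered}
P_T=P_{\mathrm{final}},\qquad P=A^\tp P_+A+Q-K^\tp\Delta K,\\
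\Delta=B^\tp P_+B+R,\qquad K=-\Delta^{-1}(B^\tp P_+A+S^\tp).
\end{gathered}
\end{equation}
Expanding both sides shows that, for all vectors $x$ and $u$,
\begin{equation}\label{eq:square}
\bmat{x\\u}^\tp\bmat{Q&S\\S^\tp&R}\bmat{x\\u}+(Ax+Bu)^\tp P_+(Ax+Bu)
=x^\tp Px+(u-Kx)^\tp\Delta(u-Kx).
\end{equation}
Taking $u=Kx$ shows inductively that $P\ge0$ and $\Delta>0$. We may thus define
the inner product $\langle a,b\rangle=\sum_t\ee(a^\tp\Delta b)$, with norm
$\|\cdot\|$.

\begin{lem}\label{lem:square}
Let $u$ be admissible, with state $x$. Then
\begin{equation}\label{eq:norm}
\cost(u)=\tr(P_0\Sigma_{\mathrm{init}})+\sum_t\tr(P_+W)+\|u-Kx\|^2 .
\end{equation}
If $h$ is admissible, with response $\xi$, then
\begin{equation}\label{eq:expand}
\cost(u+h)=\cost(u)+2\langle u-Kx,\,h-K\xi\rangle+\|h-K\xi\|^2,
\end{equation}
and the last term is positive unless $h=0$.
\end{lem}

\begin{proof}
Since $w_t$ is independent of $(x_t,u_t)$, the second term on the left
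of~\eqref{eq:square} has mean $\ee(x_+^\tp P_+x_+)-\tr(P_+W)$. Taking
expectations and summing over $t$ gives~\eqref{eq:norm}. The input $u+h$ has
state $x+\xi$, which gives~\eqref{eq:expand}. If $h=K\xi$, then
$\xi_+=(A+BK)\xi$, so $\xi=0$ and $h=0$.
\end{proof}

\subsection{Estimates under a linear input}

The centralized estimation recursion is
\begin{equation}\label{eq:Sigma}
\begin{gathered}
\Sigma_0=\Sigma_{\mathrm{init}},\qquad
\Sigma_+=A\Sigma A^\tp+W-L\Theta L^\tp,\\
\Theta=C\Sigma C^\tp+V,\qquad L=-(A\Sigma C^\tp+U^\tp)\Theta^{-1}.
\end{gathered}
\end{equation}
Under a linear input $u$, all signals are jointly Gaussian with mean zero.
Define
\begin{gather*}
z_t=\ee(x_t\mid\I_t),\qquad \hat z_t=\ee(x_t\mid\Ih_t),\qquad
\hat u_t=\ee(u_t\mid\Ih_t),\\
e_t=x_t-z_t,\qquad d_t=z_t-\hat z_t,\qquad \nu_t=y_t-C_tz_t=C_te_t+v_t .
\end{gather*}
Then $z_0=\hat z_0=0$. By Gaussian conditioning and the tower property,
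\begin{equation}\label{eq:orth}
e_t \text{ and } \nu_t \text{ are independent of } \I_t,\qquad
d_t \text{ is $\I_t$-measurable},\qquad \ee(d_t\mid\Ih_t)=0 .
\end{equation}
Player~1's innovation is $\hat\nu=y^1-\ee(y^1\mid\Ih)=E_1^\tp(y-C\hat z)$, and
$\cov\hat\nu\ge V_{11}>0$. We call
\begin{equation}\label{eq:gain}
\hat L=-\ee(x_+\hat\nu^\tp)(\cov\hat\nu)^{-1}E_1^\tp
\end{equation}
the \emph{filter gain of $u$}. It satisfies $\hat LE_2=0$.

\begin{lem}\label{lem:filter}
Let $u$ be a linear input with filter gain $\hat L$. Then $\cov e_t=\Sigma_t$,
$\cov\nu_t=\Theta_t$, and
\begin{align}
z_+&=Az+Bu-L(y-Cz),\label{eq:z}\\
\hat z_+&=A\hat z+B\hat u-\hat L(y-C\hat z),\label{eq:zhat}\\
d_+&=(A+\hat LC)d+B(u-\hat u)+(\hat L-L)\nu .\label{eq:d}
\end{align}
\end{lem}

\begin{proof}
Suppose that $\cov e=\Sigma$ at time $t$, as is true for $t=0$. Then
$\cov\nu=\Theta>0$ and $\ee(x_+\nu^\tp)=A\Sigma C^\tp+U^\tp$. Since $\I_{t+1}$ is
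generated by $\I_t$ and $\nu_t$, formula~\eqref{eq:gauss} gives~\eqref{eq:z}.
Hence $Ae+w=e_+-L\nu$. The two terms on each side are independent, so
$\cov e_+=\Sigma_+$ and the induction continues. Similarly, $\Ih_{t+1}$ is
generated by $\Ih_t$ and $\hat\nu_t$, so~\eqref{eq:gauss} gives~\eqref{eq:zhat}.
To get~\eqref{eq:d}, subtract and use $y-C\hat z=Cd+\nu$.
\end{proof}

\section{Explicit solution}\label{sec:explicit}

Write
\[
\hat A=A+B\hat K+\hat LC,\qquad D_t=\hat\Sigma_t-\Sigma_t,\qquad
\Pi_t=\hat P_t-P_t .
\]
The coupled recursions of~\cite{ln} are the forward recursion
\begin{equation}\label{eq:F}
\begin{aligned}
\hat\Sigma_0&=\Sigma_{\mathrm{init}},\qquad
\hat\Sigma_+=\Sigma_++\hat AD\hat A^\tp+(\hat L-L)\Theta(\hat L-L)^\tp,\\
\hat L&=-\bigl(A\hat\Sigma C^\tp+U^\tp+B\hat KDC^\tp\bigr)E_1
\bigl(C_{11}\hat\Sigma^{11}C_{11}^\tp+V_{11}\bigr)^{-1}E_1^\tp,
\end{aligned}
\end{equation}
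and the backward recursion
\begin{equation}\label{eq:B}
\begin{aligned}
\hat P_T&=P_{\mathrm{final}},\qquad
\hat P=P+\hat A^\tp\Pi_+\hat A+(\hat K-K)^\tp\Delta(\hat K-K),\\
\hat K&=-E_2\bigl(B_{22}^\tp\hat P^{22}_+B_{22}+R_{22}\bigr)^{-1}E_2^\tp
\bigl(B^\tp\hat P_+A+S^\tp+B^\tp\Pi_+\hat LC\bigr).
\end{aligned}
\end{equation}
Given $\hat K$, recursion~\eqref{eq:F} determines $(\hat\Sigma,\hat L)$. Given
$\hat L$, recursion~\eqref{eq:B} determines $(\hat P,\hat K)$. In each case the
inverses exist, because $D\ge0$ and $\Pi\ge0$ by induction.

It is convenient to restate the two gain formulas. Substituting for $\hat A$,
$L\Theta$ and $\Delta K$ gives
\begin{align*}
H&:=\hat ADC^\tp+(\hat L-L)\Theta
=\hat L(C\hat\Sigma C^\tp+V)+A\hat\Sigma C^\tp+U^\tp+B\hat KDC^\tp,\\
G&:=B^\tp\Pi_+\hat A+\Delta(\hat K-K)
=(B^\tp\hat P_+B+R)\hat K+B^\tp\hat P_+A+S^\tp+B^\tp\Pi_+\hat LC .
\end{align*}
Since $E_1^\tp C=C_{11}E_1^\tp$ and $BE_2=E_2B_{22}$, the formulas for $\hat L$
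in~\eqref{eq:F} and for $\hat K$ in~\eqref{eq:B} are equivalent, respectively, to
\begin{equation}\label{eq:HG}
\hat LE_2=0,\quad HE_1=0
\qquad\text{and}\qquad
E_1^\tp\hat K=0,\quad E_2^\tp G=0 .
\end{equation}

We prove one lemma for each recursion. The first says that~\eqref{eq:F}
computes Player~1's filter.

\begin{lem}\label{lem:forward}
For any $\hat K$ with $E_1^\tp\hat K=0$, there is exactly one linear input whose
conditional means satisfy
\begin{equation}\label{eq:law}
u=K\hat z+\hat K(z-\hat z).
\end{equation}
Its filter gain $\hat L$ and the covariances $\hat\Sigma_t=\cov(x_t-\hat z_t)$
solve~\eqref{eq:F}, and $\cov d=D$.
\end{lem}

\begin{proof}
The means $z_t$ and $\hat z_t$ are defined once $u_{0:t-1}$ is,
so~\eqref{eq:law} defines $u$ recursively. This input is linear, since
$u^1=E_1^\tp K\hat z$. We have $u-\hat u=\hat Kd$, so~\eqref{eq:d} becomes
\[
d_+=\hat Ad+(\hat L-L)\nu .
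\]
By~\eqref{eq:orth}, $d$ is independent of $e$ and of $\nu$. As $x-\hat z=e+d$,
we get $\cov d=D$, and taking covariances above gives the first line
of~\eqref{eq:F}. Finally, $\hat\nu=E_1^\tp(Cd+\nu)$ is $\Ih_+$-measurable, so
$0=\ee(d_+\hat\nu^\tp)=HE_1$. By~\eqref{eq:HG}, this is the second line.
\end{proof}

The second lemma says that~\eqref{eq:B} computes the first variation of the
cost. It applies to every linear input, whether or not it has the
form~\eqref{eq:law}.

\begin{lem}\label{lem:backward}
Let $u$ be a linear input with filter gain $\hat L$, and let $(\hat P,\hat K)$
solve~\eqref{eq:B} for this $\hat L$. Define the residuals
\[
r=u-K\hat z-\hat K(z-\hat z),\qquad \tilde r=r-\ee(r\mid\Ih).
\]
Then, for every admissible $h$ with response $\xi$,
\begin{equation}\label{eq:key}
\langle u-Kx,\,h-K\xi\rangle
=\sum_t\ee\Bigl(r^\tp\Delta(h-K\xi)+\tilde r^\tp B^\tp\Pi_+\xi_+\Bigr).
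\end{equation}
\end{lem}

\begin{proof}
Put $N=\hat K-K$, so that
\begin{equation}\label{eq:split}
u-Kx=r+Nd-Ke .
\end{equation}
By~\eqref{eq:meas} and~\eqref{eq:orth}, $Ke$ is orthogonal to $h-K\xi$. It
remains to evaluate $\langle Nd,\,h-K\xi\rangle$.

Let $g=h-\hat K\xi$. Then $h-K\xi=N\xi+g$ and $\xi_+=\hat A\xi+Bg-\hat LC\xi$.
Since $\Pi=N^\tp\Delta N+\hat A^\tp\Pi_+\hat A$,
\begin{equation}\label{eq:step}
N^\tp\Delta(h-K\xi)+\hat A^\tp\Pi_+\xi_+
=\Pi\xi+G^\tp g-\hat A^\tp\Pi_+\hat LC\xi .
\end{equation}
Player~1 knows the last two terms. Indeed, $E_2^\tp G=0$ and $E_1^\tp\hat K=0$
give $G^\tp g=G^\tp E_1h^1$, while $\hat LE_2=0$ gives
$\hat LC\xi=\hat LE_1C_{11}\xi^1$. Both terms are therefore uncorrelated
with~$d$. Multiplying~\eqref{eq:step} by $d^\tp$ and taking expectations leaves
\[
\ee\bigl((Nd)^\tp\Delta(h-K\xi)\bigr)
=\ee(d^\tp\Pi\xi)-\ee\bigl((\hat Ad)^\tp\Pi_+\xi_+\bigr).
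\]
Now $u-\hat u=\hat Kd+\tilde r$, so~\eqref{eq:d} reads
$\hat Ad=d_+-B\tilde r-(\hat L-L)\nu$. Moreover, $\nu$ is independent of $\xi_+$
by~\eqref{eq:meas} and~\eqref{eq:orth}. The right side above thus equals
\[
\ee(d^\tp\Pi\xi)-\ee(d_+^\tp\Pi_+\xi_+)+\ee(\tilde r^\tp B^\tp\Pi_+\xi_+).
\]
On summing over $t$, the first two terms telescope to zero, because $\xi_0=0$
and $\Pi_T=0$.
\end{proof}

We can now prove the main theorem. The controller, the beliefs and the cost are
those of~\cite[Thm.~10]{ln}.

\begin{thm}\label{thm:main}
Under assumptions~\eqref{eq:ass}, the coupled
recursions~\eqref{eq:F}--\eqref{eq:B} have exactly one solution. With its gains,
the controller
\begin{equation}\label{eq:controller}
\begin{aligned}
\hat z_0&=0, &\qquad \hat z_+&=(A+BK)\hat z-\hat L(y-C\hat z),\\
z_0&=0, & z_+&=Az+Bu-L(y-Cz),\\
&& u&=K\hat z+\hat K(z-\hat z)
\end{aligned}
\end{equation}
is an optimal strategy for Problem~\ref{prob}, and every optimal strategy
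produces the same input almost surely. Under this controller, for $0\le t\le T$,
\begin{equation}\label{eq:belief}
\mathbb P(x_t\mid\hat i_t)=\norml(\hat z_t,\hat\Sigma_t),\qquad
\mathbb P(x_t\mid i_t)=\norml(z_t,\Sigma_t).
\end{equation}
The optimal cost is
\begin{equation}\label{eq:optcost}
\tr(P_0\Sigma_{\mathrm{init}})+\sum_t\Bigl(\tr(P_+W)+\tr(\Sigma K^\tp\Delta K)
+\tr\bigl[(\hat\Sigma-\Sigma)(\hat K-K)^\tp\Delta(\hat K-K)\bigr]\Bigr).
\end{equation}
\end{thm}

\begin{proof}
\emph{Optimality.} Take any solution of~\eqref{eq:F}--\eqref{eq:B}. Since
$\hat LE_2=0$ and $E_1^\tp\hat K=0$, the controller~\eqref{eq:controller}
computes $u^1$ from past values of $y^1$ alone, so it is a strategy. Let $u$ be
the input that Lemma~\ref{lem:forward} associates with $\hat K$. Its filter gain
is the given $\hat L$, because~\eqref{eq:F} determines $(\hat\Sigma,\hat L)$ from
$\hat K$. By Lemma~\ref{lem:filter}, with $\hat u=K\hat z$, this input and its
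conditional means satisfy~\eqref{eq:controller}. They are therefore the input
and the states that the controller generates.

Lemma~\ref{lem:backward} applies to $u$ with the given $\hat K$, and so with
$r=0$. The cross term in~\eqref{eq:expand} vanishes, and $\cost(u+h)>\cost(u)$
for every admissible $h\ne0$. By Lemma~\ref{lem:static}, the controller is
optimal among all strategies, and $u$ is the only optimal input.
Gaussian conditioning gives~\eqref{eq:belief}. Inserting~\eqref{eq:split}
into~\eqref{eq:norm} gives~\eqref{eq:optcost}, since $d$ and $e$ are independent
with covariances $D$ and $\Sigma$.

\emph{Existence.} By~\eqref{eq:norm}, minimizing $\cost$ over linear inputs is a
finite-dimensional least-squares problem, so it has a solution $u$. For this
$u$, define $\hat L$, $\hat P$, $\hat K$ and $r$ as in Lemma~\ref{lem:backward}.
By~\eqref{eq:expand}, the left side of~\eqref{eq:key} vanishes for all
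linear~$h$.

Suppose that $r\ne0$, and let $s$ be the last time with $r_s\ne0$. Take
$h_s=r_s$ and $h_t=0$ for $t\ne s$. This is a linear input, since
$r^1=u^1-E_1^\tp K\hat z$. Its response has $\xi_t=0$ for $t\le s$ and
$\xi_{s+1}=B_sr_s$, so only the term $t=s$ survives in~\eqref{eq:key}. As
$\tilde r_s$ is uncorrelated with $r_s-\tilde r_s$, we obtain
\[
0=\ee(r_s^\tp\Delta_sr_s)
+\ee(\tilde r_s^\tp B_s^\tp\Pi_{s+1}B_s\tilde r_s)>0,
\]
a contradiction. So $r=0$, which is~\eqref{eq:law}. Now~\eqref{eq:F} holds by
Lemma~\ref{lem:forward}, and~\eqref{eq:B} holds by construction.

\emph{Uniqueness.} By the first part, the matrix $\hat L$ in any solution is the
filter gain of the unique optimal input. It determines $(\hat P,\hat K)$
through~\eqref{eq:B}, and then $\hat\Sigma$ through~\eqref{eq:F}.
\end{proof}

In particular, the optimal $u^1$ is linear in $\hat z$, and the optimal $u^2$ is
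linear in $(\hat z,z)$. This is the joint structural
result~\cite[Thm.~8]{ln}. The extension to a nonzero initial mean, also given
in~\cite{ln}, follows by a translation.

\begin{cor}[Nonzero initial mean]
Assume~\eqref{eq:ass}, and let $x_0\sim\norml(\mu,\Sigma_{\mathrm{init}})$. Then
Theorem~\ref{thm:main} holds with $z_0=\hat z_0=\mu$ and with $\mu^\tp P_0\mu$
added to the cost.
\end{cor}

\begin{proof}
Let $\bar x_0=\mu$ and $\bar x_+=(A+BK)\bar x$. Subtracting the known signals
$(\bar x,K\bar x,C\bar x)$ from $(x,u,y)$ gives the zero-mean model and leaves
$u-Kx$ unchanged. The constant in~\eqref{eq:norm} gains the term
$\mu^\tp P_0\mu$. Apply Theorem~\ref{thm:main}, and add $\bar x$ to both
estimates.
\end{proof}

\section{Efficient computation}\label{sec:efficient}

Lessard and Nayyar reduce~\eqref{eq:F}--\eqref{eq:B} to linear equations in the
$21$ blocks~\cite[Thm.~12]{ln}. We derive these equations and use
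Theorem~\ref{thm:main} to show that they are nonsingular.

Let $(\Gamma,M)$ be the pair $(\Sigma,L)$ that~\eqref{eq:Sigma} produces when
each of $A,C,W,U,V,\Sigma_{\mathrm{init}}$ is replaced by its $11$ block. Let
$(F,J)$ be the pair $(P,K)$ that~\eqref{eq:P} produces when each of
$A,B,Q,S,R,P_{\mathrm{final}}$ is replaced by its $22$ block. Put
$A_M=A_{11}+MC_{11}$ and $A_J=A_{22}+B_{22}J$.

\begin{thm}\label{thm:linear}
Under assumptions~\eqref{eq:ass}, the gains in Theorem~\ref{thm:main} are
\begin{equation}\label{eq:blocks}
\hat L=\bmat{M&0\\ \hat L^{21}&0},\qquad \hat K=\bmat{0&0\\ \hat K^{21}&J},
\end{equation}
where $(\hat\Sigma^{21},\hat L^{21},\hat P^{21},\hat K^{21})$ is the unique
solution of the linear equations
\begin{align}
\hat\Sigma^{21}_+&=XA_M^\tp+U_{12}^\tp M^\tp+W_{21}, &
\hat L^{21}&=-(XC_{11}^\tp+U_{12}^\tp)(C_{11}\Gamma C_{11}^\tp+V_{11})^{-1},
\label{eq:linF}\\
\hat P^{21}&=A_J^\tp Y+J^\tp S_{12}^\tp+Q_{21}, &
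\hat K^{21}&=-(B_{22}^\tp F_+B_{22}+R_{22})^{-1}(B_{22}^\tp Y+S_{12}^\tp),
\label{eq:linB}
\end{align}
with $\hat\Sigma_0^{21}=\Sigma_{\mathrm{init}}^{21}$ and
$\hat P_T^{21}=P_{\mathrm{final}}^{21}$. Here $X$ and $Y$ abbreviate
\begin{align*}
X&=A_J\hat\Sigma^{21}+B_{22}\hat K^{21}(\Gamma-\Sigma^{11})
+A_{21}\Gamma-B_{22}J\Sigma^{21},\\
Y&=\hat P_+^{21}A_M+(F_+-P_+^{22})\hat L^{21}C_{11}
+F_+A_{21}-P_+^{21}MC_{11}.
\end{align*}
\end{thm}

\begin{proof}
By~\eqref{eq:HG}, $\hat LH^\tp=0$ and $G^\tp\hat K=0$. Subtract these from the
formulas for $\hat\Sigma_+$ in~\eqref{eq:F} and $\hat P$ in~\eqref{eq:B},
respectively, and use~\eqref{eq:Sigma} and~\eqref{eq:P}. This gives
\begin{align*}
\hat\Sigma_+&=(A+B\hat K)D\hat A^\tp+A\Sigma(A+\hat LC)^\tp+U^\tp\hat L^\tp+W,\\
\hat P&=\hat A^\tp\Pi_+(A+\hat LC)+(A+B\hat K)^\tp P_+A+\hat K^\tp S^\tp+Q .
\end{align*}
The matrices $\hat A$ and $A+\hat LC$ share the first block row
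$(A_{11}+\hat L^{11}C_{11})E_1^\tp$. The matrices $\hat A$ and $A+B\hat K$ share
the second block column $E_2(A_{22}+B_{22}\hat K^{22})$. Hence
\begin{align*}
\hat\Sigma_+E_1&=(A\hat\Sigma+B\hat KD)E_1(A_{11}+\hat L^{11}C_{11})^\tp
+U^\tp E_1(\hat L^{11})^\tp+WE_1,\\
E_2^\tp\hat P&=(A_{22}+B_{22}\hat K^{22})^\tp E_2^\tp(\hat P_+A+\Pi_+\hat LC)
+(\hat K^{22})^\tp E_2^\tp S^\tp+E_2^\tp Q .
\end{align*}
The $11$ block of $A\hat\Sigma+B\hat KD$ is $A_{11}\hat\Sigma^{11}$, and the $22$
block of $\hat P_+A+\Pi_+\hat LC$ is $\hat P^{22}_+A_{22}$. With the gain
formulas in~\eqref{eq:F}--\eqref{eq:B}, this shows that
$(\hat\Sigma^{11},\hat L^{11})$ and $(\hat P^{22},\hat K^{22})$ obey the
recursions defining $(\Gamma,M)$ and $(F,J)$, which proves~\eqref{eq:blocks}. The
$21$ blocks of the same two matrices are then $X$ and $Y$, which
gives~\eqref{eq:linF}--\eqref{eq:linB}.

Conversely, take any solution of~\eqref{eq:linF}--\eqref{eq:linB} and form
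$\hat L$ and $\hat K$ by~\eqref{eq:blocks}. Run~\eqref{eq:F} with this $\hat K$.
The forward half of the calculation above uses only~\eqref{eq:F} and the block
form of $\hat K$. So the output has $11$ blocks $(\Gamma,M)$, and its $21$ blocks
satisfy~\eqref{eq:linF}, which determines them from $\hat K^{21}$.
Thus~\eqref{eq:F} returns the given $\hat\Sigma^{21}$ and $\hat L$. In the same
way, \eqref{eq:B} run with $\hat L$ returns the given $\hat P^{21}$ and $\hat K$.
The given solution therefore extends to a solution
of~\eqref{eq:F}--\eqref{eq:B}, and is unique by Theorem~\ref{thm:main}.
\end{proof}

Group the unknowns as
$(\hat\Sigma^{21}_{t+1},\hat L^{21}_t,\hat P^{21}_t,\hat K^{21}_t)$ for
$0\le t\le T-1$. Then~\eqref{eq:linF}--\eqref{eq:linB} is a square
block-tridiagonal system, and Theorem~\ref{thm:linear} says that it is
nonsingular. If the state, input and measurement dimensions are bounded, banded
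Gaussian elimination with partial pivoting~\cite[\S4.3]{gvl} solves it in
$\mathcal O(T)$ arithmetic operations. This is the complexity stated
in~\cite{ln}.

\section{Concluding remarks}\label{sec:conclusion}

The two-player solution comes down to the fact that the difference
$d=z-\hat z$ between the players' estimates is uncorrelated with everything
Player~1 knows. Applied to Player~1's latest innovation, this gives the gain
in the forward recursion. Applied to the input $h^1$ and the state $\xi^1$ of a
perturbation, it removes the two unwanted terms of~\eqref{eq:step}, and the
first variation telescopes. Triangularity of the plant is what guarantees that
Player~1 knows $\xi^1$, and that Player~2 cannot alter Player~1's information.

The coupling of the recursions never has to be resolved by a fixed-point
argument, because the best linear input supplies one gain and that gain
determines the other. This step uses the finite horizon twice: the linear
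inputs form a finite-dimensional space, and a nonzero residual has a last
nonzero term. We make no claim here about the infinite-horizon problem.

\end{document}
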